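# Feedback Capacity and Capacity Ordering of Insertion Channels for All Insertion Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the simple insertion channel, each bit is followed by a random bit with probability $\alpha$. In the Gallager insertion channel, each bit is replaced by two random bits with probability $\alpha$. Tegin and Duman approximated both capacities for small $\alpha$. We ask what can be achieved when the insertion positions are revealed to the transmitter alone, and answer this for every $\alpha$. Feedback of the current output length is as good as full output feedback together with advance knowledge of all insertion positions. The resulting capacity is that of an additive channel whose noise is the response to the all-zero input, and the strong converse holds. It is an explicit series for the simple channel, and is given by the entropy rate of an explicit hidden Markov process for the Gallager channel. The result extends to nonbinary channels with deletions, symmetric substitutions and bounded bursts of uniform insertions. For both binary models, feedback strictly increases the capacity whenever $0<\alpha<1$. Finally, we prove that without feedback the capacity of the simple channel exceeds that of the Gallager channel by at least $\alpha/50$ for every $\alpha\in(0,1]$.

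## I. Introduction

Insertions and deletions arise in DNA storage and in systems with imperfect timing. Dobrushin [2] proved a coding theorem for such channels, but its limiting formula can rarely be evaluated; see the survey [3]. Recent exact results concern sticky channels [4], [5], which preserve the runs of the input, and list decoding from worst-case insertions [6].

For random insertions, lower bounds on the capacity go back to Gallager [7] and were developed in [8], [9]. Upper bounds usually reveal part of the insertion pattern to the receiver [10]. A separate line of work treats rare errors, beginning with the deletion channel [11], [12]. Tegin and Duman [1] took this approach to the simple and Gallager insertion channels. They obtained expansions of the form $1+\alpha\log\alpha+O(\alpha)$ for the respective capacities $C_1(\alpha)$ and $C_2(\alpha)$, and concluded from the linear terms that $C_1>C_2$ for sufficiently small $\alpha$.

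One of the bounds in [1] uses a genie that gives the insertion positions to the receiver. In this paper, we ask what the same genie is worth at the *transmitter*. Such a transmitter can skip code symbols after an insertion, so that the receiver sees only substitutions. This protocol is due to Wang and Lee [13], who used it for a related deletion-insertion channel with feedback and obtained bounds that meet as the alphabet grows.

The main issue is whether the transmitter can do better, for instance by signaling the insertion positions. Feedback of past additive noise does not increase capacity [14]. Our transmitter, however, also knows the hidden state that generates the noise, including its future, and such knowledge is often useful [15]. We show that here it brings no further gain.

Our main results are as follows. Let $H_Z$ be the entropy rate of the output when the input is all zeros. For either channel, the capacity with feedback, with advance knowledge of the insertion positions, or with both, is
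$$C^{\rm fb}=(1+\alpha)(1-H_Z).$$
For the simple channel this becomes
$$C_1^{\rm fb}(\alpha)=1+\alpha+\frac{\alpha}{2}\sum_{k\ge1}p_k\log p_k, \tag{1}$$
where $p_0=0$, $p_1=\alpha/2$ and $p_k=(1-\alpha)p_{k-1}+\frac\alpha2p_{k-2}$. For example, with the Fibonacci numbers $F_1=F_2=1,\ F_3=2,\dots$,
$$C_1^{\rm fb}(1/2)=\frac18\sum_{k\ge1}2^{-k}F_k\log F_k\approx0.6015 .$$
As $\alpha\to0$,
$$C_1^{\rm fb}=1+\tfrac12\alpha\log\alpha+O(\alpha),\qquad C_2^{\rm fb}=1+\tfrac34\alpha\log\alpha+O(\alpha). \tag{2}$$
Thus feedback removes one half of the leading loss in the first model and one quarter in the second.

These values also bound the ordinary capacities. For the Gallager channel we obtain $C_2(\alpha)\le(1-\alpha)^2$, compared with the erasure bound $1-\alpha$. For the simple channel, (1) compares as follows with the numerical upper bound plotted in [1].

| $\alpha$ | 0.05 | 0.10 | 0.20 | 0.25 |
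|---|---|---|---|---|
| $C_1^{\rm fb}(\alpha)$ | 0.880 | 0.810 | 0.717 | 0.684 |
| Blahut–Arimoto bound in [1] | 0.911 | 0.837 | 0.724 | 0.682 |

We also settle the comparison of the two models without feedback:
$$C_1(\alpha)-C_2(\alpha)\ge\alpha/50\qquad\text{for all }0<\alpha\le1 .$$
The Gallager channel is obtained from the simple one by randomizing the bit that precedes each insertion. The receiver cannot locate those bits, so this relation does not yield a data-processing argument. We instead derive explicit bounds that separate the two capacities.

Section II gives the channel models. Section III determines the capacity with an informed transmitter, and Section IV evaluates it for the two binary channels. Section V proves the ordering, and Section VI concludes.

*Notation:* Logarithms are binary, $h$ is the binary entropy function, and $\bar\alpha=1-\alpha$. The length of a word $y$ is $|y|$. We write
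$$\Psi(a,b)=(a+b)\,h\!\left(\frac{b}{a+b}\right).$$
This function is homogeneous of degree one and increasing in each argument, with $\partial_b\Psi=\log\frac{a+b}{b}$. It satisfies
$$\Psi(a,b)\le b\log\frac{e(a+b)}{b},\qquad \Psi(a,b)\le a\log\frac1{1-p}+b\log\frac1p\quad(0<p<1). \tag{3}$$

## II. Preliminaries

A *uniform-insertion channel* over $\mathbb Z_q$ has i.i.d. states $S_i=(R_i,N_i)$, where $R_i\in\{0,1\}$ and $N_i$ is a bounded nonnegative integer. The input $X_i$ produces a block consisting of a copy of $X_i$ if $R_i=1$, followed by $N_i$ fresh uniform symbols. The receiver sees only the concatenation $Y$ of the $n$ blocks. We assume $\mu=\mathbb E[R_i+N_i]>0$. The $i$-th block starts at position
$$\tau_i=1+\sum_{j<i}(R_j+N_j).$$

The two models of [1] have $q=2$ and $\mu=1+\alpha$. Let $A_i$ be i.i.d. Bernoulli$(\alpha)$.

**1) Simple insertion channel:** $S_i=(1,A_i)$.

**2) Gallager insertion channel:** $S_i=(1,0)$ if $A_i=0$, and $S_i=(0,2)$ if $A_i=1$.

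The general class also allows deletions, through the state $(0,0)$, and substitutions by a uniform symbol, through the state $(0,1)$.

We consider four kinds of encoder. In addition to the message, $X_i$ may depend on:

- (a) the position $\tau_i$ (length feedback);
- (b) the first $i-1$ output blocks (output feedback);
- (c) the whole state sequence $S^n$ (advance knowledge of the pattern);
- (d) the information in both (b) and (c).

Type (a) is a special case of (b) and of (c). No encoder knows the *values* of future inserted symbols. Rates are measured per input symbol, and the error probability is averaged over a uniform message.

Let $Z_1Z_2\cdots$ be the output for the infinite all-zero input. It is a function of a finite irreducible Markov chain, which records the current state, the position within its block, and the output symbol. It therefore has an entropy rate $H_Z$, equal to that of its stationary version. The Shannon–McMillan theorem gives
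$$-\tfrac1m\log P_{Z^m}(Z^m)\to H_Z\quad\text{in probability}. \tag{4}$$
Let $Z^{(n)}$ be the output for $n$ zeros. Its length differs from $\mu n$ by $O(\sqrt n)$ in expectation, so
$$H(Z^{(n)})=n\mu H_Z+o(n). \tag{5}$$

Without side information, the capacity is $\lim_n\frac1n\max I(X^n;Y)$ [2]. Put $j=1$ for the simple channel and $j=2$ for the Gallager channel. Given $X^n$ and $A^n$, the output is uniform on $2^{j\sum_iA_i}$ words. Hence, as in the decomposition used in [1],
$$H(Y|X^n)=nh(\alpha)+j\alpha n-H(A^n|X^n,Y). \tag{6}$$
We also have $H(Y)\le(1+\alpha)n+\log(n+1)$.

## III. Capacity with an Informed Transmitter

**Theorem 1.** *For every uniform-insertion channel, the capacity under each of (a)–(d) is*
$$C^{\rm fb}=\mu(\log q-H_Z).$$
*At any larger rate, the probability of correct decoding tends to zero.*

The proof rests on showing that no transmission strategy concentrates the output distribution more than sending zeros does.

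### A. Comparison of Output Distributions

Let $\Theta$ be a random object that determines a length $L\le m$ and a set $J\subseteq\{1,\dots,L\}$ of *controlled* positions. Generate a word $Y$ of length $L$ from left to right:

- if $t\in J$, set $Y_t=\phi_t(\Theta,Y^{t-1})$ for a given function $\phi_t$;
- if $t\notin J$, draw $Y_t$ uniformly, independently of $(\Theta,Y^{t-1})$.

Let $P_t$ be the law of the word when $\phi_{t+1},\dots,\phi_m$ are replaced by zero. Thus $P_m$ is the law of $Y$, and $P_0$ corresponds to the all-zero strategy.

A *$t$-fiber* is a set of $q$ words of the same length that differ only at position $t$. For such a fiber, let $c_a$ be the probability, in the experiment defining $P_t$, that $t\in J$ and the word is the member of the fiber with $t$-th symbol $a$.

**Lemma 1.** *For every convex function $\Phi$,*
$$\sum_y\Phi(P_m(y))\le\sum_y\Phi(P_0(y)). \tag{7}$$
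*If $q=2$ and $\beta_t=\sum_{t\text{-fibers}}\min(c_0,c_1)$, then also*
$$H(P_m)\ge H(P_0)+2\sum_{t=1}^m\beta_t^2. \tag{8}$$

The proof adapts the coordinate compressions of extremal set theory [16]. Related extremal properties of constant words, without adaptivity, appear in [17], [18]. To handle feedback, the coordinates are compressed from last to first.

*Proof.* We compare $P_t$ with $P_{t-1}$. They agree on words shorter than $t$. Fix a $t$-fiber and condition on $\Theta$. The probability of a word is then a product with one factor per position.

The factors before $t$ do not involve $y_t$. Neither do the factors after $t$, since all later controlled symbols are zero. These factors are also the same under $P_t$ and $P_{t-1}$. Averaging over $\Theta$, the member of the fiber with $y_t=a$ therefore has probabilities
$$P_t=c_*+c_a,\qquad P_{t-1}=c_*+\mathbf 1\{a=0\}\sum_bc_b ,$$
where $c_*$ is the contribution of the event $t\notin J$ and does not depend on $a$. Convexity gives
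$$\sum_a\big[\Phi(c_*+c_a)-\Phi(c_*)\big]\le\Phi\Big(c_*+\sum_ac_a\Big)-\Phi(c_*).$$
Summing over fibers and then over $t$ proves (7).

For $q=2$, consider a fiber of total mass $\sigma=2c_*+c_0+c_1>0$. The function $1-h(\frac{1+x}2)$ is a power series in $x^2$ with nonnegative coefficients and first term $\frac{\log e}{2}x^2$. The contribution of the fiber to $H(P_t)-H(P_{t-1})$ is thus
$$\sigma\left[h\!\left(\frac12+\frac{c_0-c_1}{2\sigma}\right)-h\!\left(\frac12+\frac{c_0+c_1}{2\sigma}\right)\right]\ge\frac{2c_0c_1\log e}{\sigma}\ge\frac{2\min(c_0,c_1)^2}{\sigma}.$$
The fiber masses sum to at most one, so Cauchy–Schwarz gives $H(P_t)-H(P_{t-1})\ge2\beta_t^2$. ∎

### B. Achievability

**Lemma 2 (Achievability).** *Encoders of type (a) achieve every rate below $\mu(\log q-H_Z)$.*

*Proof.* Fix a small $\delta>0$ and let $m=\lfloor(\mu-\delta)n\rfloor$. Draw $M$ codewords independently and uniformly from $\mathbb Z_q^m$. To send $u^m$, use the skipping rule $X_i=u_{\tau_i}$, where $u_t=0$ for $t>m$.

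If this rule is continued indefinitely, then $Y_t-u_t$ is zero at copied positions and independently uniform at all other positions. Hence $Y^m-u^m$ has the law of $Z^m$, whatever the codebook. With probability tending to one, the first $n$ blocks already contain $Y^m$.

By (4), there is a set $T$ with $|T|\le2^{m(H_Z+\delta)}$ and $\Pr(Z^m\in T)\to1$. Decode to the unique codeword $u^m$ with $Y^m-u^m\in T$. The average error probability is at most $o(1)+M|T|q^{-m}$. This vanishes at rates below $(\mu-\delta)(\log q-H_Z-\delta)$. Now let $\delta\to0$. ∎

### C. Converse

**Lemma 3 (Converse).** *For encoders of type (d), at any rate above $\mu(\log q-H_Z)$ the probability of correct decoding tends to zero.*

*Proof.* By conditioning on any randomness in the code, we may take it to be deterministic, with $M$ messages. Continue the transmission with zeros after time $n$. Let $Y^m$ be the first $m=\lceil(\mu+\delta)n\rceil$ symbols of the continued output. The actual output is a prefix of $Y^m$ with probability $1-o(1)$, uniformly over codes.

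Let $\mathcal D_k\subseteq\mathbb Z_q^m$ consist of the words having some prefix that is decoded to message $k$. Then
$$\sum_k|\mathcal D_k|\le(m+1)q^m.$$

Fix the message $k$, and let $\Theta$ be the entire state sequence. Each copied symbol is a function of $\Theta$ and the preceding output symbols. Lemma 1 therefore applies with $L=m$ and $P_0=P_{Z^m}$. Taking $\Phi(x)=(x-\theta)^+$ gives
$$\Pr(Y^m\in\mathcal D_k\mid k)\le\theta|\mathcal D_k|+\sum_z\big(P_{Z^m}(z)-\theta\big)^+\le\theta|\mathcal D_k|+\Pr\big(P_{Z^m}(Z^m)>\theta\big).$$
Choose $\theta=2^{-m(H_Z-\delta)}$ and average over $k$. By (4), the probability of correct decoding is at most
$$\frac{m+1}{M}\,2^{m(\log q-H_Z+\delta)}+o(1).$$
For sufficiently small $\delta$, this tends to zero. ∎

Lemmas 2 and 3 prove Theorem 1.

## IV. Feedback Capacities of the Simple and Gallager Insertion Channels

Define
$$U_1(\alpha)=\frac14\left[\Psi\!\left(\frac{2\bar\alpha(2-\alpha)}{\alpha},1\right)+\Psi(2\bar\alpha,1)\right]-1 .$$

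**Theorem 2.** *For $0<\alpha\le1$, the capacity $C_1^{\rm fb}(\alpha)$ is given by (1), and*
$$(1+\alpha)\left(1-h\!\left(\frac{\alpha}{1+\alpha}\right)\right)\le C_2^{\rm fb}(\alpha)\le1-h(\alpha)+\alpha U_1(\alpha)\le1-h(\alpha/2). \tag{9}$$
*The expansions (2) hold as $\alpha\to0$. Moreover, $C_j(\alpha)<C_j^{\rm fb}(\alpha)$ for $j=1,2$ and every $0<\alpha<1$.*

Applying Pinsker's inequality and $h(p)\ge4p(1-p)$ to (9) gives
$$\tfrac{\log e}{4}\,\bar\alpha^2\le C_2^{\rm fb}(\alpha)\le\bar\alpha^2.$$

### A. Calculation of $C_1^{\rm fb}$

Under the all-zero input, the blocks are $0$, $00$ and $01$, with probabilities $\bar\alpha$, $\alpha/2$ and $\alpha/2$. Every $1$ ends a block. The numbers of zeros preceding successive ones are therefore i.i.d., with generating function
$$\sum_kp_kz^k=\frac{\alpha z/2}{1-\bar\alpha z-\alpha z^2/2}.$$
Their mean is $1+2/\alpha$. Hence $H_Z=H(p)/(2+2/\alpha)$, and Theorem 1 gives (1). At $\alpha=1/2$ we have $p_k=F_k2^{-k-1}$ and $\sum_k(k+1)p_k=6$, which yields the Fibonacci series.

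The recurrence shows that $p_k\le\alpha/2$ for all $k$. A positive integer variable with mean $M$ has entropy at most $\log(eM)$. Thus
$$\log(2/\alpha)\le H(p)\le\log\big(e(1+2/\alpha)\big),$$
which proves the first expansion in (2).

### B. Calculation of $C_2^{\rm fb}$

Here it suffices to record whether the next output bit starts a block. This gives
$$P_{Z^m}(z^m)=(1,0)\,M_{z_1}\cdots M_{z_m}\binom11,\qquad M_0=\begin{pmatrix}\bar\alpha&\alpha/2\\1/2&0\end{pmatrix},\quad M_1=\begin{pmatrix}0&\alpha/2\\1/2&0\end{pmatrix}.$$
The entropy rate can be computed to any precision from Birch's converging upper and lower bounds [19].

For the stationary version, $\Pr(Z_1=1)=\alpha/(1+\alpha)$ and $\Pr(Z_1Z_2=11)=\alpha/4$. The bound $H_Z\le H(Z_1)$ is the first inequality in (9). Since $\Pr(Z_1Z_2=01)=\frac34\alpha+O(\alpha^2)$, we also get
$$H_Z\le H(Z_2|Z_1)=\tfrac34\alpha\log(1/\alpha)+O(\alpha). \tag{10}$$

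For the other direction, (5) and (6) give
$$C_2^{\rm fb}=1-\alpha-h(\alpha)+\lim_n\tfrac1nH(A^n|Z^{(n)}).$$
The variables $A^{i-1}$ determine $\tau_i$. By the chain rule, the limit is therefore at most $H(A_1|Z_1,Z_2)$, where the process now starts at a block boundary.

If $Z_1=1$, then $A_1=1$. For $Z_1Z_2=00$, the joint probabilities with $A_1=0$ and $A_1=1$ are $\bar\alpha(1-\alpha/2)$ and $\alpha/4$. For $Z_1Z_2=01$ they are $\bar\alpha\alpha/2$ and $\alpha/4$. Hence
$$H(A_1|Z_1,Z_2)=\alpha\big(1+U_1(\alpha)\big)\le H(A_1|Z_1)=h(\alpha)+\alpha-h(\alpha/2).$$
This completes (9). Finally, $U_1(\alpha)=\frac14\log(1/\alpha)+O(1)$, which together with (10) proves the second expansion in (2).

### C. Strict Gain from Feedback

Fix $0<\alpha<1$ and an ordinary input word $x\in\{0,1\}^n$. Let $\nu(x)$ be its number of unequal adjacent pairs. We apply (8) with $\Theta=A^n$ and $m=2n$, so that $P_0$ is the law of $Z^{(n)}$.

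In the experiment defining $P_t$, suppose that $\tau_i=t-2$ for some $i\le n-3$ with $x_{i+1}\ne x_{i+2}$. On either channel, consider the following two realizations of blocks $i,\dots,i+3$. Recall that copied bits after position $t$ have been set to zero.

| $(A_i,\dots,A_{i+3})$ | Output at positions $t-2,\dots,t+2$ |
|---|---|
| $(1,0,0,0)$ | $x_i,\ x_{i+1},\ x_{i+1},\ 0,\ 0$ |
| $(0,0,0,1)$ | $x_i,\ x_{i+1},\ x_{i+2},\ 0,\ 0$ |

Each is produced by exactly one choice of the inserted bits. They have the same probability, which is at least $\alpha\bar\alpha^3/4$. Position $t$ is controlled in both, and the outputs differ only there.

Let $\mathcal E_t$ be the event that the first realization occurs for some such $i$. Replacing it by the second preserves probability. The replacement is injective, because $\tau_i=t-2$ identifies $i$. In any $t$-fiber, the mass of $\mathcal E_t\cap\{Y_t=a\}$ is thus at most both $c_a$ and $c_{1-a}$. It follows that $\beta_t\ge\Pr(\mathcal E_t)/2$, and so
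$$\sum_t\beta_t\ge\frac{\alpha\bar\alpha^3}{8}\big(\nu(x)-2\big).$$
Put $\kappa=(\alpha\bar\alpha^3/8)^2$. By (8) and Cauchy–Schwarz,
$$H(Y|X^n=x)\ge H(Z^{(n)})+\kappa\,\nu(x)^2/n-O(1).$$

For an arbitrary input distribution, let $\rho=\mathbb E[\nu(X^n)]/(n-1)$. Jensen's inequality and (5) give
$$I(X^n;Y)\le n\big(C_j^{\rm fb}-\kappa\rho^2\big)+o(n).$$
Also $I(X^n;Y)\le H(X^n)\le1+nh(\rho)$. Therefore
$$C_j\le\max_{0\le\rho\le1}\min\big\{h(\rho),\ C_j^{\rm fb}-\kappa\rho^2\big\}.$$
The density of ones in $Z$ is below $1/2$, so $C_j^{\rm fb}>0$. The maximum is therefore strictly smaller than $C_j^{\rm fb}$, and Theorem 2 is proved. ∎

## V. Ordering of the Capacities without Feedback

**Theorem 3.** *For every $0<\alpha\le1$, we have $C_2(\alpha)\le C_1(\alpha)-\alpha/50$. For $\alpha\ge1/3$, the same inequality holds with $C_2^{\rm fb}(\alpha)$ on the left.*

We bound both capacities in the form $1-h(\alpha)+\alpha\times(\text{explicit function})$. The Gallager channel is treated in three ranges of $\alpha$, the last of which is covered by (9).

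### A. Achievability for the Simple Insertion Channel

**Lemma 4.** *We have $C_1(\alpha)\ge1-h(\alpha)+\alpha V(\alpha)$, where*
$$V(\alpha)=1-\log(1+\alpha)+\left(1-\tfrac12\log e\right)\bar\alpha .$$

*Proof.* Take i.i.d. uniform inputs. Then $H(Y)\ge H(Y|A^n)=(1+\alpha)n$, so (6) gives
$$I(X^n;Y)\ge n(1-h(\alpha))+H(A^n|X^n,Y).$$
Given $(X^n,Y)$, all compatible patterns have the same number of insertions and are equally likely. The entropy of the ordered list of insertion indices is at least the sum of the entropies of each index given all the others. Each such entropy is the expected logarithm of the number of admissible values of that index.

Suppose that $b$ is inserted after $X_i$. Without changing the output, this insertion can be moved

- to $i+k$, if $X_{i+1}=\dots=X_{i+k}=b$ and $A_{i+1}=\dots=A_{i+k}=0$;
- to $i-k$, if $X_{i-k+1}=\dots=X_i=b$ and $A_{i-k}=\dots=A_{i-1}=0$.

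Apart from truncation at the ends of the word, the numbers $G,G'$ of available moves are independent, with $\Pr(G\ge k)=\Pr(G'\ge k)=r^k$ for $r=\bar\alpha/2$. Hence
$$\liminf_n\tfrac1nH(A^n|X^n,Y)\ge\alpha\,\mathbb E\log(1+G+G').$$
With $\eta(l)=l\log l$,
$$\mathbb E\log(1+G+G')=(1-r)^2\sum_{l\ge1}\eta(l)r^{l-1}=\sum_{k\ge1}\big[\eta(k+1)-2\eta(k)+\eta(k-1)\big]r^k .$$
The first coefficient is $2$. For $k\ge2$, convexity of $\eta''$ shows that the coefficient is at least $\eta''(k)=(\log e)/k$. The sum is therefore at least $(2-\log e)r-\log(1-r)=V(\alpha)$. ∎

*Remark.* At $r=1/2$ the series is approximately $1.2885$. This corresponds to a linear coefficient of about $-0.154$ in the rate, whereas [1] reports $0.4901$. The difference is half of the term $H(K|X^n,Y)$ in [1], which appears to be normalized there per run instead of per bit. None of our proofs uses the expansions of [1].

### B. A Bound on $H(Y)$

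Long input runs make insertions harder to locate, but they also reduce the output entropy. The next lemma quantifies the second effect.

**Lemma 5.** *Let $f:\{0,1\}^K\to[0,B]$ have mean $\bar f$ under the uniform distribution, and put*
$$\Lambda(y)=\sum_{t=1}^{|y|-K}f(y_t\oplus y_{t+1},\dots,y_{t+K-1}\oplus y_{t+K}).$$
*For any input distribution on $n\ge K$ bits,*
$$H(Y)+\mathbb E\Lambda(Y)\le(1+\alpha)n\left(1+\bar f+\frac{KB^2\ln2}{8}\right)+\log(n+1).$$

*Proof.* Given $|Y|=l$, Gibbs' inequality bounds the entropy plus the mean of $\Lambda$ by $l+\log\mathbb E\,2^{\Lambda(U)}$, where $U$ is uniform on $\{0,1\}^l$. Split $\Lambda(U)$ according to $t$ modulo $K$. Within each class the summands are independent. Hölder's inequality and Hoeffding's lemma give
$$\log\mathbb E\,2^{\Lambda(U)}\le\frac lK\log\mathbb E\,2^{Kf}\le l\left(\bar f+\frac{KB^2\ln 2}{8}\right).$$
Average over $l$ and add $H(|Y|)\le\log(n+1)$. ∎

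### C. Converse for Small Insertion Probabilities

The next argument describes the error pattern given the input and output, in the spirit of [12].

**Lemma 6.** *For $0<\alpha\le2^{-7}$, we have $C_2(\alpha)\le1-h(\alpha)+1.2\,\alpha$.*

*Proof.* Fix any input distribution. Extend the input by zeros and the output accordingly. The added output is independent of $(X^n,A^n,Y)$, so conditioning on it does not change $H(A^n|X^n,Y)$.

For an insertion at $i$, define its delay
$$D_i=\min\{d\ge0:\ Y_{\tau_i+d}\ne X_{i+d}\}.$$
The input, the output and the list of delays determine $A^n$. Indeed, start just after the previous insertion and compare input with output as if no further insertion occurred. The first disagreement is at input index $i+D_i$, which identifies $i$.

Let $D$ have the law $Q=\frac1n\sum_i\Pr(D_i\in\cdot\mid A_i=1)$. The length of the list is $|Y|-n$ and is therefore known. Gibbs' inequality, applied with the product of $Q$ over the list, gives
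$$H(A^n|X^n,Y)\le\mathbb E\sum_{i\le n:\,A_i=1}\log\frac1{Q(D_i)}=\alpha nH(D). \tag{11}$$

The first two comparisons involve fresh bits, so $\Pr(D\ge1)=1/2$ and $\Pr(D\ge2)=1/4$. Every later comparison fails with conditional probability at least $\alpha/2$. Thus the entropy of $D$ given any event $\{D\ge d\}$ is at most $\gamma=\log(2e/\alpha)$.

Let $\pi_k=\Pr(D\ge k+2\mid D\ge2)$ and $K=\lfloor\log(1/\alpha)\rfloor\ge7$. Put $w_k=1$ for $1\le k<K$, $w_K=\gamma$, and $W=\sum_kw_k$. Revealing the first $K+2$ comparisons one at a time yields
$$H(D)\le\frac74+\frac14\sum_{k=1}^Kw_k\pi_k. \tag{12}$$

Now $\pi_k$ is the average over $i$ of the probability that the first $k$ bits produced by $X_{i+1},X_{i+2},\dots$ equal $X_{i+2},\dots,X_{i+k+1}$. This event does not depend on $A_i$. It can occur in two ways.

1. There is no insertion among $i+1,\dots,i+k+1$. The event then forces $k+1$ equal output bits starting at $\tau_{i+1}$.
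2. The first insertion is at $i+l$ for some $l\le k+1$. The event then has conditional probability at most $1/4$ if $l<k$, at most $1/2$ if $l=k$, and at most $1$ if $l=k+1$. The total contribution is at most $\alpha(k+5)/4$.

Take $f(d_1,\dots,d_K)=\frac\alpha4\sum_kw_k\mathbf 1\{d_1=\dots=d_k=0\}$. The positions $\tau_{i+1}$ are distinct, so (11) and (12) give
$$H(A^n|X^n,Y)\le\alpha n\left(\frac74+\frac{\alpha W(K+5)}{16}\right)+\mathbb E\Lambda(Y)+O(1),$$
where $O(1)$ accounts for the last $K+1$ indices.

For this $f$ we have $B=\alpha W/4$ and $\bar f=\frac\alpha4\big(1+(\gamma-2)2^{-K}\big)$. Lemma 5 and (6) show that $(C_2-1+h(\alpha))/\alpha$ is at most
$$\frac34+\frac{\alpha W(K+5)}{16}+(1+\alpha)\left(\frac{1+(\gamma-2)2^{-K}}{4}+\frac{\alpha KW^2\ln2}{128}\right).$$
Substitute $\alpha\le2^{-K}$, $\gamma\le K+3.5$ and $W\le2K+2.5$. The resulting expression decreases in $K$ for $K\ge7$. At $K=7$ it is less than $0.75+0.097+0.351<1.2$. ∎

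### D. Converse for Moderate Insertion Probabilities

**Lemma 7.** *For $0<\alpha\le1/3$, we have $C_2(\alpha)\le1-h(\alpha)+\alpha U_2(\alpha)$, where $s=\alpha/2$ and*
$$U_2(\alpha)=\frac18\left[\log\frac{4e}{\alpha}+h(s)+\Psi(3,s)+2\Psi(1,s)+2+5.25\,\bar\alpha\right]+0.0082\,\frac{1+\alpha}{\bar\alpha^2}-1 .$$
*The function $U_2$ is convex on this interval.*

*Proof.* Expand $H(A^n|X^n,Y)$ by the chain rule. In the $i$-th term, for $i\le n-2$, keep only $X^n$, $A^{i-1}$ and the three bits $e_d=Y_{\tau_i+d}\oplus X_{i+d}$, $d=0,1,2$. If $e_0=1$, then $A_i=1$. The other joint probabilities, given the input and in units of $\alpha/4$, are as follows.

| $e_0e_1e_2$ | $A_i=0$ | $A_i=1$, if $X_{i+1}=X_{i+2}$ | $A_i=1$, if $X_{i+1}\ne X_{i+2}$ |
|---|---|---|---|
| 000 | $a=\bar\alpha(4-5\alpha+2\alpha^2)/\alpha$ | $1-s$ | $s$ |
| 001 | $a'=\bar\alpha(3-2\alpha)$ | $s$ | $1-s$ |
| 010 | $\bar\alpha$ | $1-s$ | $s$ |
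| 011 | $\bar\alpha$ | $s$ | $1-s$ |

Let $H_=$ and $H_{\ne}$ be the conditional entropies of $A_i$ in the two cases. Each is $\alpha/4$ times the sum of $\Psi$ over the four rows. Using (3), and the fact that each row has total weight at most $4/\alpha$, we get
$$\Psi(a,1-s)+\Psi(a,s)\le\log(4e/\alpha)+h(s),$$
$$\Psi(a',1-s)+2\Psi(\bar\alpha,1-s)\le3\bar\alpha\log\tfrac43+2(1-s)+2(\bar\alpha+1-s)\le2+5.25\,\bar\alpha .$$
The remaining terms satisfy $\Psi(a',s)+2\Psi(\bar\alpha,s)\le\Psi(3,s)+2\Psi(1,s)$. Thus $(H_=+H_{\ne})/2$ is at most $\alpha/8$ times the bracket in $U_2$.

Since $1\le a/a'\le4/(3\alpha)$, the difference $\Delta=H_=-H_{\ne}$ satisfies
$$0\le\Delta=\frac\alpha4\int_s^{1-s}\log\frac{a+b}{a'+b}\,db\le\frac{\alpha\bar\alpha}{4}\log\frac4{3\alpha}.$$
With $\xi=\sum_{i<n}\big(\Pr(X_i=X_{i+1})-\frac12\big)$, we have
$$H(A^n|X^n,Y)\le\tfrac n2(H_=+H_{\ne})+\Delta\xi+O(1). \tag{13}$$

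Given the pattern, two adjacent output bits agree with probability $1/2$ unless both are copies of input bits. The expected number of agreeing pairs is therefore $(\mathbb E|Y|-1)/2+\bar\alpha^2\xi$. Apply Lemma 5 with $K=1$, $B=\Delta/\bar\alpha^2$ and $f(d)=B\,\mathbf 1\{d=0\}$. This gives
$$H(Y)+\Delta\xi\le(1+\alpha)n\left(1+\frac{\Delta^2\ln2}{8\bar\alpha^4}\right)+O(\log n). \tag{14}$$
On $(0,1]$, the function $\alpha\log^2\frac4{3\alpha}$ is largest at $\alpha=\frac43e^{-2}$, where it is below $1.51$. Hence
$$\frac{\Delta^2\ln2}{8\bar\alpha^4}\le\frac{0.0082\,\alpha}{\bar\alpha^2}.$$
Combining (6), (13) and (14) proves the bound.

For convexity, note that $\partial_s^2\Psi(\cdot,s)\ge-(\log e)/s$, and that $h''(s)\ge-1.2(\log e)/s$ for $s\le1/6$. The second derivative of the bracket in $\alpha$ is thus at least $(\alpha^{-2}-2.1\,\alpha^{-1})\log e>0$. The function $(1+\alpha)/\bar\alpha^2$ is also convex. ∎

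### E. Comparison of the Bounds

It remains to show that $V$ exceeds the applicable upper-bound function by at least $0.02$. The function $V$ is convex and decreasing, and its tangent at $\alpha=0.1$ gives
$$V(\alpha)\ge1.272-1.6\,\alpha. \tag{15}$$

*1) $0<\alpha\le2^{-7}$.* Here (15) gives $V\ge1.259$, and Lemma 6 suffices.

*2) $2^{-7}\le\alpha\le1/3$.* Since $U_2$ is convex, it is enough to compare it with the line in (15) at the two endpoints. We have $U_2(2^{-7})<1.235$ and $U_2(1/3)<0.713$. At these points the line exceeds $1.259$ and $0.738$, respectively.

*3) $1/3\le\alpha\le1$.* We use (9), which bounds $C_2^{\rm fb}$ and hence $C_2$. Both $U_1$ and $V$ are decreasing, so the following four comparisons suffice.

| Interval | $U_1$ at the left endpoint | $V$ at the right endpoint |
|---|---|---|
| $[1/3,\,2/5]$ | $<0.646$ | $>0.681$ |
| $[2/5,\,1/2]$ | $<0.509$ | $>0.554$ |
| $[1/2,\,2/3]$ | $<0.312$ | $>0.355$ |
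| $[2/3,\,1]$ | $<-0.0207$ | $=0$ |

This proves Theorem 3. ∎

## VI. Conclusions

We determined the capacity of uniform-insertion channels when the transmitter has feedback, knows the insertion pattern in advance, or both. All of this information is worth exactly as much as knowing the current output length. For the simple and Gallager channels, the gain is strictly positive for every $0<\alpha<1$. We also showed that the simple channel has the larger ordinary capacity at every positive insertion probability. The constant $1/50$ was not optimized, and the ordinary capacities themselves remain unknown.

Our converse relies on the inserted symbols being uniform, and our feedback scheme relies on the feedback being immediate. Biased insertions and delayed feedback are natural next cases.

## References

[1] B. Tegin and T. M. Duman, "Capacity approximations for insertion channels with small insertion probabilities," arXiv preprint, Nov. 2024.

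[2] R. L. Dobrushin, "Shannon's theorems for channels with synchronization errors," *Probl. Inf. Transm.*, 1967.

[3] M. Cheraghchi and J. Ribeiro, "An overview of capacity results for synchronization channels," *IEEE Trans. Inf. Theory*, 2021.

[4] M. Kovačević, "Exact capacity results for sticky channels," arXiv:2607.28281, 2026.

[5] C. Bouette, S. Pearson, R. Con, and J. Ribeiro, "Capacity of additive-noise sticky channels," arXiv:2608.01433, 2026.

[6] R. Con, D. Doron, and J. Ribeiro, "The insertion list-decoding capacity and an improved bound on the deletion list-decoding capacity," arXiv:2607.03989, 2026.

[7] R. G. Gallager, "Sequential decoding for binary channels with noise and synchronization errors," MIT Lincoln Laboratory report, 1961.

[8] M. Rahmati and T. M. Duman, "Bounds on the capacity of random insertion and deletion-additive noise channels," *IEEE Trans. Inf. Theory*, 2013.

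[9] R. Venkataramanan, S. Tatikonda, and K. Ramchandran, "Achievable rates for channels with deletions and insertions," *IEEE Trans. Inf. Theory*, 2013.

[10] D. Fertonani, T. M. Duman, and M. F. Erden, "Bounds on the capacity of channels with insertions, deletions and substitutions," *IEEE Trans. Commun.*, 2011.

[11] Y. Kanoria and A. Montanari, "On the deletion channel with small deletion probability," *Proc. IEEE ISIT*, 2010.

[12] A. Kalai, M. Mitzenmacher, and M. Sudan, "Tight asymptotic bounds for the deletion channel with small deletion probabilities," *Proc. IEEE ISIT*, 2010.

[13] Z. Wang and R. B. Lee, "Capacity estimation of non-synchronous covert channels," *Proc. IEEE ICDCS Workshops*, 2005.

[14] F. Alajaji, "Feedback does not increase the capacity of discrete channels with additive noise," *IEEE Trans. Inf. Theory*, 1995.

[15] C. Heegard and A. El Gamal, "On the capacity of computer memory with defects," *IEEE Trans. Inf. Theory*, 1983.

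[16] P. Frankl, "The shifting technique in extremal set theory," *Surveys in Combinatorics*, 1987.

[17] A. Atashpendar, D. Mestel, A. W. Roscoe, and P. Y. A. Ryan, "A proof of entropy minimization for outputs in deletion channels via hidden word statistics," arXiv:1807.11609, 2018.

[18] S. Singhvi, O. Sabary, D. Bar-Lev, and E. Yaakobi, "Conditional entropies of $k$-deletion/insertion channels," *IEEE Trans. Inf. Theory*, 2025.

[19] J. J. Birch, "Approximations for the entropy for functions of Markov chains," *Ann. Math. Statist.*, 1962.
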